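\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}

\begin{document}
\title{Extended Kalman Filter for Systems with Unknown Initial Values:
Efficiency and Inconsistency in Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observed diffusion with smooth coefficients and small noise in both
equations is considered on a finite interval. The hidden state may include
unknown parameters, and the extended Kalman filter starts with an error that
does not decrease with the noise. For a Gaussian initial value, and under the
observability rank condition almost everywhere, we find a necessary and
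sufficient condition for this filter to be asymptotically exact uniformly in
time: each time derivative of the noise-free output must be affine on the level
sets of the preceding ones. Under these conditions the filter is asymptotically
efficient for bounded losses from any starting point, with no preliminary
estimator and no learning interval. This covers single-output linear systems of
any order with unknown coefficients, written in observer form. In contrast, if
the output is scalar and its level surface has definite curvature, then the
correctly tuned filter is inconsistent on a fixed initial time interval, for
every sufficiently small fixed initial uncertainty. Both behaviours occur for
one model written in two systems of coordinates.
\end{abstract}

\section{Introduction}

Let the observed process $X_t\in\RR^p$ and the hidden process $Y_t\in\RR^n$
satisfy
\begin{align}
\label{X}
\dd X_t&=h(Y_t)\,\dd t+\eps\,\dd W_t,\qquad X_0=0,\qquad 0\le t\le T,\\
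\label{Y}
\dd Y_t&=\left[a(Y_t)+\eps^2g(Y_t)\right]\dd t+\eps\, b(Y_t)\,\dd V_t .
\end{align}
The Wiener processes $W,V$ and the unknown initial value $Y_0$ are independent,
the coefficients are known, and $\eps\to0$. The term $\eps^2g$ only serves to
make the class closed under changes of variables. An unknown parameter is a
component of $Y_t$ that is constant in time. Hence linear systems with unknown
coefficients and unknown initial values are a special case.

The standard recurrent approximation of the conditional law of $Y_t$ given
$X^t=(X_s,\,s\le t)$ is the extended Kalman filter (EKF)
\begin{align}
\label{m}
\dd m_t&=a(m_t)\,\dd t+K_t\left[\dd X_t-h(m_t)\,\dd t\right],\qquad
K_t=\eps^{-2}\Gamma_t\,h'(m_t)^\top,\\
\label{G}
\dot\Gamma_t&=a'(m_t)\Gamma_t+\Gamma_t\,a'(m_t)^\top+\eps^2\,bb^\top(m_t)
-\eps^2K_tK_t^\top,\qquad \Gamma_0=\delta^2D.
\end{align}
A prime denotes the derivative in the space variable. The matrix $D$ is
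positive definite, and $\delta\in[\eps,1]$ measures the initial uncertainty.
These equations have been used as an adaptive filter since \cite{KO}.

Kutoyants \cite{K25} treats scalar linear systems with a deterministic or
Gaussian unknown initial value by another method, developed in
\cite{KZ,K23}. A learning interval provides a preliminary estimator, which is
improved by a One-step MLE-process and inserted in the Kalman--Bucy equations.
He leaves two questions. The first is how to obtain a preliminary estimator in
multidimensional systems. The second concerns efficiency when the initial value
is random; he notes that a fixed learning interval causes a loss. Both lead to a
more basic question: can \eqref{m}--\eqref{G} simply be started at a wrong
point?

The closest earlier work is that of Picard \cite{P}, who proved that in small
noise the EKF approximates the optimal filter under detectability conditions,
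and also gave counterexamples. The stability theorems in \cite{RGYU,Kr} are
local, with a neighbourhood that depends on bounds for the Riccati solution.
Such bounds are not uniform when $\delta/\eps\to\infty$. The high-gain EKF
\cite{DBGR,GK} converges globally for Lipschitz systems in triangular form, but
its covariance is inflated on purpose and it is studied as a deterministic
observer. Large samples are considered in \cite{Lj}, and small-noise expansions
in \cite{Ku}. It is well known in practice that accurate nonlinear measurements
can spoil the EKF and that the choice of coordinates matters \cite{DP,AH}. A
geometric treatment for exact constraints is given in \cite{BB}.

The present work contains three main results.
\begin{enumerate}
\item Suppose that each time derivative of the noise-free output is affine on
the level sets of the preceding ones (condition ${\cal L}$). Then, from any
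$m_0$ and for every regular true initial value, the error of the EKF is
asymptotically normal with the inverse information matrix as covariance
(Theorem~\ref{T1}). No global Lipschitz condition is needed. The matching lower
bound for bounded losses is Proposition~\ref{P1}.
\item If $Y_0$ is Gaussian and almost every point is regular, then ${\cal L}$ is
necessary and sufficient for the EKF to approximate the conditional law
uniformly in time. When ${\cal L}$ fails, no Gaussian approximation in the same
coordinates does so (Theorem~\ref{T2}).
\item The failure need not be confined to a vanishing initial layer. Let $p=1$,
$n\ge2$, and let the level surface of $h$ have definite curvature at $m_0$. Then,
for small fixed $\delta$, the error of the correctly tuned EKF does not tend to
zero with $\eps$ at any time in a fixed interval (Theorem~\ref{T3}).
\end{enumerate}

The mechanism is the following. The $i$th derivative of the output becomes
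visible at time $\eps^{2/(2i+1)}$, so the initial value is learned in separate
stages. Condition ${\cal L}$ makes each stage a linear problem. On a curved level
surface, any motion of $m_t$ rotates $h'(m_t)$. The Riccati equation takes this
rotation for information, and the estimate freezes. The scaling in our first
proof is borrowed from the theory of high-gain observers \cite{GK}. The proof of
freezing uses a Moreau envelope \cite{Mo} of $h$ in the metric of the filter.

\section{Model of observations}

Let $y_t$ solve the limit equation $\dot y_t=a(y_t)$, $y_0=y$. As in \cite{HK},
introduce the derivatives of the output and the subspaces that they leave
undetermined:
\[
\phi_0=h,\qquad \phi_{i+1}=\phi_i'\,a,\qquad
F_i(y)=\bigcap_{l<i}\ker\phi_l'(y),\qquad F_0(y)=\RR^n.
\]
We call $y$ {\it regular} if $F_n(y)=\{0\}$ and the dimensions of
$F_1,\dots,F_n$ are constant near $y$. We use the following conditions.
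{\it
\begin{description}
\item[${\cal A}_1$.] The functions $a,b,g,h$ are infinitely differentiable, and
the solutions of \eqref{Y} do not explode for $\eps\in[0,1]$.
\item[${\cal A}_2$.] Almost every $y\in\RR^n$ is regular.
\item[${\cal L}$.] For every regular $y$ and every $i<n$, the function $\phi_i$
is affine on $y+F_i(y)$.
\end{description}
}
Condition ${\cal A}_1$ is assumed throughout. For analytic $a,h$, condition
${\cal A}_2$ holds as soon as $F_n=\{0\}$ at one point. Under ${\cal L}$,
induction shows that $y+F_i(y)$ is the level set of
$(\phi_0,\dots,\phi_{i-1})$ through $y$. After a possible explosion of the EKF
we put $m_t=0$, $\Gamma_t=I$.

The information matrix ${\rm I}_t(y)$ is the solution of
\begin{equation}
\label{J}
\dot J=H^\top H-A^\top J-JA-J\,bb^\top J
\end{equation}
with $J_0=0$, $A=a'(y_t)$, $H=h'(y_t)$ and $b=b(y_t)$. We write $\Pb_y$ for the
law given $Y_0=y$. Positive constants $c,C$ may change from line to line.

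\subsection{Deterministic initial value}

Fix a regular $y$. There are $t_0\in(0,1]$ and smooth invertible matrices
$M_t$, $t\le T$, with the following property. If $x=y_t+M_tz$ and $z$ is divided
into blocks $z_0,\dots,z_{n-1}$, some possibly empty, then $F_i(y_t)$
corresponds to $\{z_{<i}=0\}$ for $t\le t_0$.

The EKF is invariant under such affine changes. In the proofs of this and the
next subsection we use the coordinates $z$ and subtract $\int_0^th(y_s)\dd s$
from $X_t$, keeping the same letters. In particular,
$\phi_i(t,z)=\phi_i(y_t+M_tz)-\phi_i(y_t)$ and $a(t,0)=0$. For $t\le t_0$,
\begin{equation}
\label{flag}
\phi_{i+1}=\partial_t\phi_i+\phi_i'\,a,\qquad
\phi_i'(t,0)z=C_i(t)z_i+O(|z_{<i}|),
\end{equation}
where the matrices $C_i(t)$ are injective. All estimates below are uniform for
$y$ in compact sets of regular points.

Put $A_t=a'(t,0)$, $H_t=h'(t,0)$, and consider the linear system
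\begin{equation}
\label{lin}
\dd X_t=H_tY_t^\circ\,\dd t+\eps\,\dd W_t,\qquad
\dd Y_t^\circ=A_tY^\circ_t\,\dd t+\eps\, b(t,0)\,\dd V_t,\qquad Y_0^\circ=Y_0.
\end{equation}
Under $\Pb_y$, Gr\"onwall's lemma gives $\sup_t|Y_t|=O_P(\eps)$ and
$\sup_t|Y_t-Y_t^\circ|=O_P(\eps^2)$. Let $m_t^\circ,\Gamma_t^\circ,K_t^\circ$ be
the Kalman--Bucy filter of \eqref{lin}, started at $(m_0,\Gamma_0)$ and applied
to the actual observations. It depends on the unknown $y$ and serves only for
comparison. Denote
\begin{gather*}
\|z\|_t=|(\Gamma_t^\circ)^{-1/2}z|,\qquad
\beta_t=\left\|(\Gamma_t^\circ)^{-1/2}(\Gamma_t-\Gamma_t^\circ)
(\Gamma_t^\circ)^{-1/2}\right\|,\qquad L=\ln(1/\eps),\\
\sigma_i(t)=\min\left(\delta,\eps\, t^{-i-1/2}\right),\qquad
k_t=\left(t+\eps^2\delta^{-2}\right)^{-1}.
\end{gather*}
Let $\Sigma_t$ be the matrix that multiplies the block $z_i$ by $\sigma_i(t)$.
Then
\begin{equation}
\label{k}
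\eps^{-1}\|H_t\Sigma_t\|\le C\sqrt{k_t},\qquad k_t\ge c,\qquad
\int_0^Tk_t\,\dd t\le CL.
\end{equation}

\begin{lemma}
\label{L1}
We have $\|z\|_t\asymp|\Sigma_t^{-1}z|$, uniformly in $t\le T$ and
$\eps\le\delta\le1$.
\end{lemma}

\begin{proof}
Let $\Phi(s,u)$ be the transition matrix of $A$. For $u\in\{0,t\}$ and
$s\le t\le t_0$, Taylor's formula and \eqref{flag} give
\[
H_s\Phi(s,u)z=\sum_{i<n}C_i(u)z_i\frac{(s-u)^i}{i!}
+O\Big(t\sum_{i<n}t^i|z_i|\Big).
\]
Hence, for small $t$,
\begin{equation}
\label{gram}
\int_0^t|H_s\Phi(s,u)z|^2\dd s\asymp\sum_{i<n}t^{2i+1}|z_i|^2 .
\end{equation}
This extends to all $t\le T$, since for $u=0$ the integral increases with $t$.
By the least squares description of the Kalman--Bucy filter,
\[
\|z\|_t^2=\min_v\Big\{x_0^\top\Gamma_0^{-1}x_0
+\eps^{-2}\int_0^t\left(|H_sx_s|^2+|v_s|^2\right)\dd s\Big\},
\]
where $\dot x_s=A_sx_s+b(s,0)v_s$ and $x_t=z$. The control changes $x_s$ by at
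most $C\|v\|_{L^2}$. So the minimum is comparable with the value at $v=0$, and
\eqref{gram} completes the proof.
\end{proof}

\begin{lemma}
\label{L2}
Let $\eps/\delta\to0$ and $\|m_0\|_0=O(1)$. Suppose that for every $R$ there is
$\omega=o(L^{-3})$ such that, whenever $t\le T$, $|z|\le R$ and $\|z\|_t\le L$,
\begin{equation}
\label{pert}
\begin{aligned}
\left\|\Sigma_t^{-1}[a'(t,z)-A_t]\Sigma_t\right\|&\le\omega k_t,\qquad
\eps^{-1}\left\|[h'(t,z)-H_t]\Sigma_t\right\|\le\omega\sqrt{k_t},\\
\left\|bb^\top(t,z)-bb^\top(t,0)\right\|&\le\omega k_t .
\end{aligned}
\end{equation}
Then, under $\Pb_y$,
\begin{equation}
\label{unif}
\sup_{t\le T}\left(\|m_t-m_t^\circ\|_t+\beta_t\right)\longrightarrow0
\quad\text{in probability}.
\end{equation}
Moreover, for every $t\in(0,T]$ the matrix ${\rm I}_t(y)$ is invertible and, in
the original coordinates,
\begin{equation}
\label{clt}
\eps^{-1}(m_t-Y_t)\Longrightarrow{\cal N}\left(0,{\rm I}_t(y)^{-1}\right),
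\qquad \eps^{-2}\Gamma_t\longrightarrow{\rm I}_t(y)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(t,s)$ be the transition matrix of $\bar A_t=A_t-K_t^\circ H_t$. The
Riccati equation shows that along the solutions of $\dot z=\bar A_tz$,
\begin{equation}
\label{diss}
\frac{\dd}{\dd t}\|z\|_t^2\le-\eps^{-2}|H_tz|^2 .
\end{equation}
In particular $\|\Psi(t,s)z\|_t\le\|z\|_s$.

We first bound $m^\circ$. Write $m^\circ=m^1+m^2$, where
$m_t^2=\eps\int_0^t\Psi(t,s)K_s^\circ\,\dd W_s$. Since $h(s,Y_s)=O_P(\eps)$,
Lemma~\ref{L1} and \eqref{k} give $\sup_t\|m_t^1\|_t=O_P(1)$. By It\^o's formula
and \eqref{diss},
\[
\dd\|m^2_t\|_t^2\le Ck_t\,\dd t+2\eps^{-1}(H_tm_t^2)^\top\dd W_t
-\eps^{-2}|H_tm_t^2|^2\dd t .
\]
The exponential martingale inequality yields
$\sup_t\|m_t^2\|_t^2\le CL+O_P(1)$. Next, take the model \eqref{lin} with
$Y_0^\circ\sim{\cal N}(0,\Gamma_0)$. Its conditional mean is the sum of $m^2$ and
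an independent centred process. It is also the product of $\Phi(t,0)$ and a
martingale with bounded second moment. The inequalities of Jensen and Doob give
$\Ex\sup_t|m_t^2|^2\le C$. Thus
\begin{equation}
\label{mo}
\sup_t|m_t^\circ|=O_P(1),\qquad \sup_t\|m_t^\circ\|_t=O_P(\sqrt L).
\end{equation}

Fix $\eta\in(0,1)$ and a large $R$. Stop at $T$, or earlier if one of the
inequalities
\[
\beta_t<\omega^{1/2},\qquad \|m_t-m_t^\circ\|_t<\eta,\qquad |m_t|<R,\qquad
\|m_t\|_t<L,\qquad |Y_t|<\eps L
\]
fails. By \eqref{mo}, the last three cause stopping with a probability that is
arbitrarily small for large $R$ and small $\eps$.

The difference $\Delta=\Gamma-\Gamma^\circ$ satisfies
\[
\dot\Delta=\bar A\Delta+\Delta\bar A^\top-\eps^{-2}\Delta H^\top H\Delta+{\cal R},
\qquad\Delta_0=0,
\]
where ${\cal R}$ collects the differences of the coefficients at $m_t$ and at
$0$. By \eqref{pert} and $\sigma_i\ge c\eps$, we have
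$\|\Sigma_t^{-1}{\cal R}\Sigma_t^{-1}\|\le C\omega k_t$. Variation of constants
gives
\[
\beta_t\le C\int_0^t(\beta_s^2+\omega)k_s\,\dd s\le C\omega L<\omega^{1/2}.
\]
So the first inequality does not fail, and
$\eps\|\Sigma_t^{-1}(K_t-K_t^\circ)\|\le C\omega L\sqrt{k_t}$.

Put $r_a=a(t,m_t)-A_tm_t$ and $r_h=h(t,m_t)-H_tm_t$. Integrating \eqref{pert}
along the segment $[0,m_t]$, we get $\|r_a\|_t\le C\omega Lk_t$ and
$|r_h|\le C\eps\omega L\sqrt{k_t}$. In the equation
\[
\dd(m-m^\circ)=\bar A(m-m^\circ)\dd t+(r_a-Kr_h)\dd t
+(K-K^\circ)(\dd X-Hm\,\dd t),
\]
the last two terms therefore have drift at most $C\omega L^2k_t$ and diffusion
coefficient at most $C\omega L\sqrt{k_t}$ in the norm $\|\cdot\|_t$. By It\^o's
formula and \eqref{diss}, the expectation of $\|m-m^\circ\|^2$ at the stopping
time is at most $C\omega L^3\to0$. This proves \eqref{unif}.

The matrix $J_t^\circ=\eps^2(\Gamma_t^\circ)^{-1}$ solves \eqref{J}, and
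$J_0^\circ\to0$. Hence it converges to the information matrix, which is
invertible by Lemma~\ref{L1}. Up to $O_P(\eps^2)$, the error $m_t^\circ-Y_t$ is
Gaussian with mean $\Psi(t,0)m_0$ and covariance
$\Gamma_t^\circ-\Psi(t,0)\Gamma_0\Psi(t,0)^\top$. The matrix
$Z_t=(\Gamma_t^\circ)^{-1}\Psi(t,0)\Gamma_0$ solves
$\dot Z=-(A^\top+J^\circ bb^\top)Z$ with $Z_0=I$, so it is bounded. Therefore
$\Psi(t,0)=O(\eps^2\delta^{-2})$, and \eqref{clt} follows.
\end{proof}

\begin{theorem}
\label{T1}
Let ${\cal A}_1$ and ${\cal L}$ hold, let $\delta=1$, and let $m_0$ and $D$ be
arbitrary. Then \eqref{unif} and \eqref{clt} hold for every regular initial
value $y$.
\end{theorem}

\begin{proof}
Let $t\le t_0$. Condition ${\cal L}$ says that $\phi_i=C_iz_i$ on
$\{z_{<i}=0\}$. In particular, $h$ is linear. We claim that the blocks of the
drift satisfy
\begin{equation}
\label{tri}
a_i(t,z)=B_i(t)z_{i+1}\quad\text{on }\{z_{\le i}=0\},\qquad i\le n-2,
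\end{equation}
for some matrices $B_i$. Indeed, on this set $\partial_t\phi_i=0$,
$\partial_{z_i}\phi_i=C_i$, and $\partial_{z_l}\phi_i=0$ for $l>i$. By
induction, $a_l=0$ there for $l<i$. So \eqref{flag} becomes
$C_{i+1}z_{i+1}=C_ia_i$, and \eqref{tri} follows since $C_i$ is injective.

Let $|z|\le R$. The block $(i,l)$ of $a'(t,z)-A_t$ is always $O(|z|)$. For $l>i$
it is $O(|z_{\le i}|)$, by \eqref{tri}. Since
$\sigma_0\le\dots\le\sigma_{n-1}$, it follows that for $s,t\le t_0$
\begin{equation}
\label{lip}
\left\|\Sigma_t^{-1}[a'(s,z)-A_s]\Sigma_t\right\|\le
C_R\,\sigma_{n-1}(t)\,|\Sigma_t^{-1}z| .
\end{equation}
Also $|z|\le\sigma_{n-1}(t)|\Sigma_t^{-1}z|$ and
$\sigma_{n-1}(t)\le C\eps^{1/n}k_t$. Hence \eqref{pert} holds for $t\le t_0$ with
$\omega=C_RL\eps^{1/n}$. For $t\ge t_0$ all $\sigma_i$ are of order $\eps$, so
$|z|\le C\eps L$ and \eqref{pert} holds again. It remains to apply
Lemma~\ref{L2}.
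\end{proof}

\subsection{Random initial value}

Now let $\delta=1$ and $Y_0\sim\pi={\cal N}(m_0,D)$. Let $\varrho$ be the bounded
Lipschitz distance between probability laws. Consider statistics
$(\bar m_t,\bar\Gamma_t)$ of $X^t$, with $\bar\Gamma_t$ positive definite. We
call this pair {\it asymptotically exact} if
\[
\lim_{\eps\to0}\ \sup_{0\le t\le T}\Ex\,\varrho\Big({\rm Law}
\big(\bar\Gamma_t^{-1/2}(Y_t-\bar m_t)\,\big|\,X^t\big),\,{\cal N}(0,I)\Big)=0 .
\]

We first localize the posterior law of the initial value. Let $U_R$ be the set
$\{z:|\Sigma_t^{-1}z|\le R\}$ of initial values, in the coordinates attached to
$y=Y_0$ at time $0$.

\begin{lemma}
\label{L3}
Let ${\cal A}_2$ hold, and let the requirement in ${\cal L}$ hold for $i<j$.
Suppose that either $j=n$ and $t=t_\eps\in(0,T]$ is arbitrary, or $j<n$ and
$t=\eps^{2/(2j+1)}$. Then
\[
\lim_{R\to\infty}\limsup_{\eps\to0}\Ex\,\pi(U_R^c\,|\,X^t)=0 .
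\]
\end{lemma}

\begin{proof}
Let $(\tilde Y,\tilde W)$ be a conditionally independent copy of $(Y,W)$ given
$X^t$, and let $z$ be the coordinates of $\tilde Y_0$. We must show that
$z_i=O_P(\sigma_i(t))$. We may restrict $Y_0$ to a compact set of regular points
and $\tilde Y_0$ to a bounded set. For $s\le t$ we have
\[
\int_0^s\left[h(\tilde Y_u)-h(Y_u)\right]\dd u=\eps(W_s-\tilde W_s),
\]
and both $W$ and $\tilde W$ are Wiener processes. Up to $O_P(\eps)$, the
integrand equals $\sum_{i<n}\phi_i(0,z)u^i/i!+O(u^n|z|)$. Integrate against the
polynomials dual to $1,u,\dots,u^{n-1}$ on $[0,s]$, where $s\le1$. Since
$\phi_i(0,z)=C_iz_i+O(|z_{<i}|)$ for $i<j$, we obtain
\[
\sum_{i<j}s^i|z_i|\le Cs^n|z|+O_P\left(\eps s^{-1/2}\right).
\]
If $j=n$, take for $s$ the minimum of $t$ and a small constant, and absorb the
term $Cs^n|z|$ in the left side. If $j<n$, take $s=t$ and use
$t^n\le\eps t^{-1/2}$. Together with the boundedness of $z$, this proves the
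lemma.
\end{proof}

\begin{theorem}
\label{T2}
Let ${\cal A}_1$ and ${\cal A}_2$ hold, and let $Y_0\sim{\cal N}(m_0,D)$. The
following statements are equivalent.
\begin{description}
\item[(a)] The EKF started at $(m_0,D)$ is asymptotically exact.
\item[(b)] Some pair $(\bar m_t,\bar\Gamma_t)$ is asymptotically exact.
\item[(c)] Condition ${\cal L}$ holds.
\end{description}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

{\it (c) implies (a).} It suffices to consider convergent sequences
$t=t_\eps>0$. Fix a regular $y$ and a number $R$. Uniformly over initial values
in $U_R$, we have in probability
\begin{equation}
\label{loc}
\sup_{s\le t}\left|\Sigma_t^{-1}(Y_s-Y_s^\circ)\right|\to0,\qquad
\eps^{-2}\int_0^t\left|h(s,Y_s)-H_sY_s^\circ\right|^2\dd s\to0 .
\end{equation}
If $\lim t_\eps>0$, then $U_R$ has diameter $O(\eps)$, and this is the usual
linearization. Let $t_\eps\to0$. By \eqref{tri}, the block $(i,l)$ of $A_s$
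vanishes for $l>i+1$, so $\|\Sigma_t^{-1}A_s\Sigma_t\|\le C/t$. In the variable
$\Sigma_t^{-1}Y_s$, the nonlinear part of the drift is bounded on bounded sets
by \eqref{lip}, and the noise is of order $\eps\sqrt t/\sigma_0(t)\to0$.
Gr\"onwall's lemma on $[0,t]$ gives the first relation. The second follows from
$h=C_0z_0$ and $t\sigma_0(t)^2\le\eps^2$.

Give both the true model and \eqref{lin} the prior $\pi(\cdot\,|U_R)$. By
\eqref{loc} and the Cameron--Martin formula, the total variation distance
between the two laws of $(Y_0,V,X^t)$ tends to zero. Hence the $\varrho$-distance
between the conditional laws of $\Sigma_t^{-1}Y_t$ and
$\Sigma_t^{-1}Y_t^\circ$ tends to zero in probability.

This convergence also holds under $\Pb_y$. Indeed, in the linear model the
Kullback--Leibler divergence of the law of $X^t$ at $z=0$ from the mixture law
is at most $CR^2$, by \eqref{gram} and convexity. This gives contiguity, and
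\eqref{loc} at $z=0$ transfers it to $\Pb_y$.

Removing the restriction to $U_R$ changes each conditional law, in total
variation, by at most the posterior mass of $U_R^c$. In the true model this mass
is controlled by Lemma~\ref{L3}. In the linear model the posterior law of
$Y_0^\circ$ is Gaussian with precision $\Gamma_0^{-1}+{\cal I}$, where ${\cal I}$
is the Fisher information. The covariance operator of the observation noise and
the filtered state noise together lies between $\eps^2I$ and $C\eps^2I$. So
\eqref{gram} gives $\Gamma_0^{-1}+{\cal I}\asymp\Sigma_t^{-2}$. At $z=0$ the
posterior mean is
\[
(\Gamma_0^{-1}+{\cal I})^{-1}(\Gamma_0^{-1}m_0+\xi),\qquad
\xi\sim{\cal N}(0,{\cal I}),
\]
and its product with $\Sigma_t^{-1}$ is $O_P(1)$. Thus the mass of $U_R^c$ is
small for large $R$ in this model too.

Now integrate over $y$, let $\eps\to0$, and then let $R\to\infty$. The
conditional law of $Y_t$ is approximated by ${\cal N}(m_t^\circ,\Gamma_t^\circ)$
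on the scale $\Sigma_t$. Lemma~\ref{L1} and \eqref{unif} give (a).

{\it (b) implies (c).} Suppose that the requirement in ${\cal L}$ has been proved
for $i<j$, where $0\le j<n$. Put $t=\eps^{2/(2j+1)}$, so that
$\sigma_i(t)=t^{j-i}$ for $i\le j$. Since $t\to0$, replacing $b$ and $g$ by zero
changes the law of $(Y_0,X^t)$ by $o(1)$ in total variation. Also
$Y_t-Y_0\to0$. It is therefore enough to find the limit of the posterior law of
$Y_0$ when $b=g=0$.

Write an initial value as $z=\Sigma_tu$, and identify $u_{\ge j}$ with a vector
$v\in F_j(y)$. Under $\Pb_y$ the log-likelihood ratio is
\[
\int_0^1S_s^\top\dd w_s-\frac12\int_0^1|S_s|^2\dd s,\qquad w_s=t^{-1/2}W_{ts}.
\]
Here $t^jS_s$ is the difference of the noise-free outputs at time $ts$. By
Taylor's formula and the induction hypothesis,
\[
S_s\longrightarrow\sum_{i<j}C_iu_i\frac{s^i}{i!}+\psi(v)\frac{s^j}{j!},\qquad
\psi(v)=\phi_j(y+v)-\phi_j(y).
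\]
The convergence holds in $C^1[0,1]$, locally uniformly in $u$. Lemma~\ref{L3}
allows us to pass to the limit in the posterior density. Integrating out
$u_{<j}$, we find that the posterior law of $Y_0$ converges in distribution to
the law on $y+F_j(y)$ with density proportional to
\[
\pi(y+v)\exp\left\{\xi^\top\psi(v)-\tfrac12\psi(v)^\top G\psi(v)\right\},\qquad
\xi\sim{\cal N}(0,G).
\]
Here $x^\top Gx$ is the squared distance in $L^2[0,1]$ from $xs^j/j!$ to the
space of the functions $\sum_{i<j}C_iu_is^i$. Hence $G$ is positive definite.

By (b), suitable affine images of the conditional laws converge to
${\cal N}(0,I)$. Tightness forces the inverse affine maps to be bounded, so the
limit above is Gaussian for almost every $(y,\xi)$. Thus, for almost every
$\xi$, the function $\xi^\top\psi-\frac12\psi^\top G\psi$ is a polynomial of
degree at most two. Then the components of $\psi$ are such polynomials, and so
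is $\psi^\top G\psi$. Since $G$ is positive definite, $\psi$ is affine. This
holds for almost every regular $y$, and by continuity for all of them.
\end{proof}

The next proposition shows that the limit \eqref{clt} cannot be improved. The
law of $Y_0$ is now arbitrary, and the EKF does not know it. Let
$\ell:\RR^n\to\RR_+$ be bounded, Lipschitz and symmetric, with convex sublevel
sets.

\begin{proposition}
\label{P1}
Let ${\cal A}_1$, ${\cal A}_2$ and ${\cal L}$ hold, and let $Y_0$ have a density.
For every $t\in(0,T]$ and all estimators $\bar m_t$ based on $X^t$,
\[
\liminf_{\eps\to0}\Ex\,\ell\left(\eps^{-1}(\bar m_t-Y_t)\right)\ge
\Ex\,\ell\left({\rm I}_t(Y_0)^{-1/2}\xi\right),
\]
where $\xi\sim{\cal N}(0,I)$ is independent of $Y_0$. The risk of the EKF with
$\delta=1$ and any $m_0,D$ converges to this bound.
\end{proposition}

\begin{proof}
Let $\chi$ be the density of the law of $Y_0$ with respect to $\pi$. Work under
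$\pi$, with the weight $\chi(Y_0)$. Lemma~\ref{L3}, together with approximation
of $\chi$ by bounded continuous functions, gives
$\Ex(\chi(Y_0)|X^t)\to\chi(Y_0)$ in $L^1$. Anderson's lemma \cite{IH} states that
$\Ex\,\ell(\zeta+x)\ge\Ex\,\ell(\zeta)$ for every centred Gaussian vector $\zeta$
and every $x$. With Theorem~\ref{T2} it gives
\[
\Ex\left[\ell\left(\eps^{-1}(\bar m_t-Y_t)\right)\big|X^t\right]\ge
\Ex\left[\ell\big(\eps^{-1}\Gamma_t^{1/2}\xi\big)\big|X^t\right]-o_P(1).
\]
Multiply by $\Ex(\chi(Y_0)|X^t)$, take expectations, and use \eqref{clt}. The
last assertion follows from \eqref{clt} by dominated convergence.
\end{proof}

\subsection{Curved level surfaces}

In this subsection the filter is tuned correctly:
$Y_0\sim{\cal N}(m_0,\delta^2D)$ and $\Gamma_0=\delta^2D$.

\begin{theorem}
\label{T3}
Let ${\cal A}_1$ hold, $p=1$ and $n\ge2$. Suppose that $h'(m_0)\ne0$ and that
$h''(m_0)$ is positive or negative definite on $\ker h'(m_0)$. Then there are
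$t_1>0$ and $N\ge19$ such that
\[
\lim_{\delta\to0}\ \inf_{0<\eps\le\delta^N}
\Pb\left(|m_t-Y_t|\ge\delta^{18}\ \text{ for all }t\in[\delta,t_1]\right)=1 .
\]
In particular, for every sufficiently small fixed $\delta$, the EKF is
inconsistent as $\eps\to0$ at every $t\in[\delta,t_1]$.
\end{theorem}

\begin{proof}
We use the original coordinates. Changing the signs of $h$ and $X$ if necessary,
we assume positive definiteness. In this proof $H_t=h'(m_t)$, $A_t=a'(m_t)$, and
\[
\tau=\frac{\eps^2}{\delta^2},\quad\theta_t=1+\frac t\tau,\quad
J_t=\eps^2\Gamma_t^{-1},\quad\kappa_t=H_tJ_t^{-1}H_t^\top,\quad
\nu_t=h(m_t)-h(Y_0).
\]
We choose a small $r$, then a small $t_1$, and then let $\delta\to0$. The
constants $c,C$ do not depend on these choices or on $\eps$. ``With high
probability'' means with probability tending to one, uniformly in
$\eps\le\delta^N$.

We work on the event $|Y_0-m_0|\le\delta^{3/4}$. We stop at $t_1$, or earlier if
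$|m_t-m_0|=r$ or $|Y_t-Y_0|>t^{1/3}$. With high probability the second cause does
not occur. The first will be excluded in Step~4.

By the curvature assumption, there is a constant $M$ such that
\begin{equation}
\label{fins}
h''(m_0)+MH_0^\top H_0\ge cI.
\end{equation}
Consequently, for $x,x_1$ within distance $r$ of $m_0$,
\begin{equation}
\label{breg}
{\sf B}(x,x_1):=h(x)-h(x_1)-h'(x_1)(x-x_1)\ge c|x-x_1|^2-C|h(x)-h(x_1)|^2 .
\end{equation}

{\it Step 1: the Riccati equation.} The matrix $J_t$ solves \eqref{J} with the
coefficients taken at $m_t$, and $J_0=\tau D^{-1}$. Taking traces in \eqref{G}
and \eqref{J}, we get
\begin{equation}
\label{ric}
c\tau I\le J_t\le C\tau\theta_tI,\qquad
\int_0^t\eps^2|K_s|^2\dd s\le C\delta^2 .
\end{equation}
Put $v=DH_0^\top$, so that $H_sv\ge c$. Let $\mu$ be the measure with density
$H_sv$ and an additional mass $\tau$ at $s=0$. Its total mass $\mu_t$ on $[0,t]$
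is comparable with $\tau\theta_t$. Write
$\langle f\rangle_t=\mu_t^{-1}\int_{[0,t]}f_s\,\mu(\dd s)$. By \eqref{J},
\begin{equation}
\label{Hbar}
\bar H_t:=\mu_t^{-1}v^\top J_t=\langle H\rangle_t+O(t)=H_0+O(r+t_1).
\end{equation}
The Cauchy--Schwarz inequality gives
$J_t\ge c\tau\theta_t\bar H_t^\top\bar H_t$. Moreover, \eqref{J} implies
$\int_0^t\kappa_s\dd s=\ln(\det J_t/\det J_0)+O(1)$. Hence
\begin{equation}
\label{det}
c\,\theta_t\le\exp\int_0^t\kappa_s\,\dd s\le C\theta_t^{\,n}.
\end{equation}

{\it Step 2: motion of the estimate produces an output error.} We have
\[
\dd(J_tm_t)=H_t^\top\left[\dd X_t-h(m_t)\dd t+H_tm_t\,\dd t\right]
+O(\tau\theta_t)\dd t .
\]
Multiply by $v^\top$, integrate, and use \eqref{Hbar}. This gives
\[
\int_{[0,t]}H_s(m_t-m_s)\,\mu(\dd s)
=\int_0^tH_sv\left[\dd X_s-h(m_s)\dd s\right]+O(t\mu_t).
\]
By the definition of ${\sf B}$ and the bound $|h(Y_s)-h(Y_0)|\le Cs^{1/3}$,
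\[
\langle{\sf B}(m_t,m_\cdot)\rangle_t=\nu_t-\mu_t^{-1}\Big(\tau\nu_0
+\eps\int_0^tH_sv\,\dd W_s\Big)+O(t^{1/3}).
\]
Since $\eps=\delta\sqrt\tau$, a time change and Brownian scaling show that, with
high probability, the bracket is at most $\delta^{1/2}\tau\theta_t^{2/3}$ in
absolute value for all $t$. Put
\[
\rho_t=\delta^{1/4}\theta_t^{-\gamma}+t^{1/3},
\]
where $\gamma\in(0,1/4]$ will be fixed in Step~3. Note that
$\langle\rho\rangle_t\le C\rho_t$. From \eqref{breg} and $|\nu|\le Cr$ we obtain
\begin{equation}
\label{spread}
c\,\langle|m_t-m_\cdot|^2\rangle_t\le\nu_t
+Cr\left(|\nu_t|+\langle|\nu|\rangle_t\right)+C\rho_t .
\end{equation}

{\it Step 3: the output error is small on average.} It\^o's formula for $\nu_t$
contains the term $\frac12\eps^2K_t^\top h''K_t$, whose integral need not tend to
zero with $\eps$. We therefore replace $h$ by an envelope. Put
$\alpha=1/(2n)$ and
\[
\lambda_t=\delta\tau\exp\Big(\alpha\int_0^t\kappa_s\,\dd s\Big)
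\le C\delta\tau\theta_t^{1/2}.
\]
Extend $h$ from the ball of radius $r$ to a smooth function on $\RR^n$ with
$\|h''-h''(m_0)\|\le Cr$. This is done by cutting off the remainder in Taylor's
formula. Since $J_t/\lambda_t\ge c\delta^{-1}\bar H_t^\top\bar H_t$, relations
\eqref{fins} and \eqref{Hbar} give
\begin{equation}
\label{conv}
h''(x)+\frac{J_t}{2\lambda_t}\ge cI,\qquad x\in\RR^n .
\end{equation}
Define
\[
E_t=\min_{w}\Big\{h(m_t-w)+\frac{w^\top J_tw}{2\lambda_t}\Big\}-h(Y_0).
\]
The minimizer $w$ is unique, and $h'(m-w)^\top=Jw/\lambda$. Thus
$H^\top=(J/\lambda+Q)w$, where $Q$ is the mean of $h''$ on the segment
$[m-w,m]$. The number $q=Hw$ equals $H(J/\lambda+Q)^{-1}H^\top$. By \eqref{conv}
and \eqref{ric},
\begin{equation}
\label{q}
c|w|^2\le q\le C,\qquad \frac{c}{\tau\theta_t}\le\frac q\lambda\le2\kappa .
\end{equation}
The trapezoid rule is exact for quadratic $h$, so its error on the segment is
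$O(r|w|^2)$. Hence
\begin{equation}
\label{trap}
\nu-E=h(m)-h(m-w)-\tfrac12h'(m-w)w=\tfrac12\,q\left(1+O(r)\right).
\end{equation}

The minimum is a smooth function of $m$ and $J/\lambda$. Its gradient in $m$ is
$Jw/\lambda$, which is bounded. Its Hessian in $m$ is at most $J/\lambda$, and
its derivative in $J/\lambda$ is $\frac12ww^\top$. It\^o's formula and \eqref{J}
give
\[
\dd E\le\frac q\lambda\left[\dd X-h(m)\dd t\right]
+\frac{q^2-\alpha\kappa\,w^\top Jw}{2\lambda}\,\dd t
+\frac{\eps^2\kappa}{2\lambda}\,\dd t+C\,\dd t .
\]
By the Cauchy--Schwarz inequality, $\kappa\,w^\top Jw\ge q^2$. For small $r$,
relation \eqref{trap} gives $-\nu+\frac12(1-\alpha)q\le-E$. It is for this
inequality that $\lambda_t$ was made to grow. Therefore, for a large constant
$C_1$, the process $Z_t=E_t-C_1t^{1/3}$ satisfies
\[
\dd Z\le-\frac q\lambda Z\,\dd t+\frac{\eps^2\kappa}{2\lambda}\,\dd t
+\frac{\eps q}{\lambda}\,\dd W .
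\]
Choose $\gamma\le\alpha/4$ smaller than the constant $c$ in \eqref{q}. Then
\eqref{q} and $Z\le C$ give
\[
\dd\left[\theta^{2\gamma}(Z^+)^2\right]\le
C\theta^{2\gamma}\frac{\eps^2\kappa}{\lambda}\,\dd t+\dd(\text{local martingale}).
\]
We have $\eps^2/\lambda_t=\delta\exp(-\alpha\int_0^t\kappa_s\dd s)$. By
\eqref{det}, the integral of the drift is at most $C\delta$. Also
$(Z_0^+)^2\le\nu_0^2\le C\delta^{3/2}$. The maximal inequality for nonnegative
supermartingales shows that, with high probability, $E_t\le C\rho_t$ for all
$t$.

By \eqref{trap} and \eqref{q}, $\nu\le E+2\lambda\kappa$. Moreover
$\int_0^t\lambda_s\kappa_s\dd s\le\lambda_t/\alpha$. Hence
$\langle\nu^+\rangle_t\le C\rho_t$. The left side of \eqref{spread} is
nonnegative, so
\[
|\nu_t|\le\nu_t^++Cr\langle|\nu|\rangle_t+C\rho_t .
\]
Averaging, we see that $S=\sup_t\langle|\nu|\rangle_t/\rho_t$ satisfies
$S\le C+CrS$. For small $r$ we conclude that
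\begin{equation}
\label{avg}
\langle|\nu|\rangle_t\le C\rho_t .
\end{equation}

{\it Step 4: the estimate freezes.} By \eqref{spread} and \eqref{avg},
\begin{equation}
\label{dev}
|m_t-\langle m\rangle_t|^2\le C\left(|\nu_t|+\rho_t\right).
\end{equation}
The speed of $\langle m\rangle_t$ is at most
$C|m_t-\langle m\rangle_t|/(\tau\theta_t)$. Consider an interval on which
$\theta$ at most doubles. By \eqref{avg} and the Cauchy--Schwarz inequality,
$\langle m\rangle$ moves on it by at most $C\rho^{1/2}$, with $\rho$ taken at the
right end. Summing over such intervals, we get
\begin{equation}
\label{freeze}
|\langle m\rangle_t-\langle m\rangle_s|\le
C\left(\delta^{1/8}\theta_s^{-\gamma/2}+t^{1/6}\right),\qquad s\le t .
\end{equation}
We also need a rough pointwise bound on $\nu$. By It\^o's formula,
\[
\dd\nu=\kappa\left[\eps\,\dd W-\nu\,\dd t+O(t^{1/3})\dd t\right]
+O\left(1+\eps^2|K|^2\right)\dd t,\qquad0\le\kappa\le C|K|.
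\]
For large $C_1$, the drift of $[(\pm\nu_t-C_1t^{1/3})^+]^2$ is at most
$C\eps^2|K_t|^2$. By \eqref{ric} and the maximal inequality, with high
probability $|\nu_t|\le\delta^{1/2}+Ct^{1/3}$ for all $t$. Now \eqref{dev} and
\eqref{freeze} give $|m_t-m_0|\le C(\delta^{1/8}+t_1^{1/6})<r$. So with high
probability there is no stopping before $t_1$.

{\it Step 5: it freezes at a wrong place.} We have
$\eps^{-2}\int_0^\eps|h(Y_s)-h(Y_0)|^2\dd s=O_P(\eps)$. Hence, up to $o(1)$ in
total variation, the observations on $[0,\eps]$ can be replaced by
$h(Y_0)s+\eps W_s$. Then $\langle m\rangle_\eps$ is a function of $h(Y_0)$ and
$W$.

For a measurable function $f$, the set of $x$ with $|x-m_0|\le R\delta$ and
$|x-f(h(x))|\le2\delta^2$ has volume at most $CR\delta\cdot\delta^{2(n-1)}$, by
the coarea formula. Its probability is at most $CR\delta^{n-1}$. Since $n\ge2$,
with high probability $|\langle m\rangle_\eps-Y_0|>2\delta^2$.

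Put $s_1=\delta^{13}$, and choose $N\ge19$ with $(N-2)\gamma>4$. Since
$\theta_\eps\ge\delta^{2-N}$, inequality \eqref{freeze} gives
$|\langle m\rangle_{s_1}-Y_0|\ge\delta^2$. Both $\tau/s_1$ and $s_1^{1/3}$ are
$o(\delta^2)$. With $e_t=m_t-Y_t$, it follows that
\begin{equation}
\label{F}
{\sf F}_t:=\int_0^t|e_s|^2\dd s\ge c\,\delta^{17},\qquad t\ge s_1 .
\end{equation}

{\it Step 6: this error is not forgotten.} Put
$\tilde\nu_t=h(m_t)-h(Y_t)$ and ${\sf B}_t={\sf B}(Y_t,m_t)$, so that
$H_te_t=\tilde\nu_t+{\sf B}_t$. From \eqref{Y}, \eqref{m} and \eqref{J} we obtain,
uniformly in $t\le t_1$,
\begin{align*}
J_te_t&=\int_0^t\left[H_s^\top{\sf B}_s
+O\left(|J_se_s|+\|J_s\|\,|e_s|^2\right)\right]\dd s+O_P(\eps),\\
0\le e_t^\top J_te_t&\le\int_0^t\left[{\sf B}_s^2-\tilde\nu_s^2
+C\|J_s\|\,|e_s|^2\right]\dd s+O_P(\eps).
\end{align*}
The terms $O_P(\eps)$ contain the initial values, the stochastic integrals and
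the It\^o correction, which is $O(\eps^2L)$ by \eqref{det}. The second relation
gives
\[
\int_0^t\tilde\nu_s^2\,\dd s\le C(r^2+t_1+\tau){\sf F}_t+O_P(\eps).
\]
The first, with Gr\"onwall's lemma, gives $|J_te_t|\le C{\sf F}_t+O_P(\eps)$.
Now multiply the first relation by $v^\top$ and use \eqref{breg}:
\[
C|e_t|\ge v^\top J_te_t\ge\left[c-C(r^2+t_1+\tau)\right]{\sf F}_t-O_P(\eps).
\]
Together with \eqref{F} and $\eps\le\delta^{19}$, this proves the theorem.
\end{proof}

In dimension two, for example with one state and one parameter, curvature alone
decides whether all polynomially small initial errors are harmless.

\begin{proposition}
\label{P2}
Let $n=2$, $p=1$, and let $U$ be an open set of regular points.
\begin{description}
\item[(i)] Suppose that the level curves of $h$ in $U$ have zero curvature. Then
for all $m_0\in U$, $\varkappa\in(0,1)$ and $t\in(0,T]$, the EKF with
$\delta=\eps^\varkappa$ satisfies
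$\eps^{-1}(m_t-Y_t)\Rightarrow{\cal N}(0,{\rm I}_t(m_0)^{-1})$.
\item[(ii)] Otherwise there is $m_0\in U$ such that, for all sufficiently small
$\varkappa>0$ and $t>0$, we have $\eps^{-1}|m_t-Y_t|\to\infty$ in probability.
\end{description}
\end{proposition}

\begin{proof}
For (i), condition on $Y_0$ and use the coordinates $z$. For small $t$ and $z$,
the function $h$ vanishes on $\{z_0=0\}$. Hence
$\partial_{z_1}h=O(|z_0|)$ and $\partial_{z_0}h-C_0=O(|z|)$. Also
$\sigma_1/\sigma_0\le Ck_t$. So \eqref{pert} holds with $\omega=CL\delta$, and
Lemma~\ref{L2} applies. For (ii), apply Theorem~\ref{T3} at a point of nonzero
curvature, with $\varkappa\le1/N$.
\end{proof}

\subsection{Adaptive filter}

\begin{proposition}
\label{P3}
Condition ${\cal L}$ holds in each of the following cases.
\begin{description}
\item[(i)] The function $h$ is linear and $a(x)=A(h(x))\,x+a_0(h(x))$, with
smooth $A$ and $a_0$.
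\item[(ii)] $p=1$, the map $\phi=(\phi_0,\dots,\phi_{n-1})$ is a diffeomorphism
of $\RR^n$, and the system is written for the variable $\phi(Y_t)$.
\end{description}
\end{proposition}

\begin{proof}
In case (i), induction shows that $\phi_i(x)=P_ix+p_i$, where $P_i$ and $p_i$ are
functions of $\phi_0(x),\dots,\phi_{i-1}(x)$. If these arguments are constant on
$y+F_i(y)$, then $\phi_i$ is affine there, and hence constant on
$y+F_{i+1}(y)$. A second induction gives ${\cal L}$. In case (ii) the functions
$\phi_i$ are the coordinates.
\end{proof}

Every observable time-invariant linear system of order $k$ with a scalar output
can be written in observer form:
\begin{equation}
\label{obs}
\dd X_t=Y_t^1\dd t+\eps\,\dd W_t,\qquad
\dd Y_t^i=\left(Y_t^{i+1}+\vartheta_iY_t^1\right)\dd t
+\eps\left(b(\vartheta)\dd V_t\right)^i,\quad i\le k,
\end{equation}
where $Y^{k+1}=0$. Suppose that $b$ is smooth, and that $\vartheta\in\RR^k$ and
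$Y_0$ are both unknown. The state $(Y_t,\vartheta)$ falls under case (i).

The derivatives of the output satisfy
$\phi_{i+k}=\sum_l\vartheta_l\phi_{i+k-l}$. Differentiating these relations for
$i<k$ shows that a point is regular whenever the Hankel matrix
$(\phi_{i+l})_{0\le i,l<k}$ is invertible. This happens when $Y_0$ is a cyclic
vector of the drift matrix, hence for every $\vartheta$ and almost every $Y_0$.
So Theorems~\ref{T1} and \ref{T2} and Proposition~\ref{P1} apply. In every order
$k$, the EKF started anywhere is an asymptotically efficient recurrent estimator
of the state and the parameter together.

For $k=1$, after rescaling, \eqref{obs} is the model with random initial value
$Y_0\sim{\cal N}(0,d^2)$ studied in \cite{K25}. Given $Y_0=y_0$, the matrix $A$ in
\eqref{J} has the rows $(\vartheta,\,y_0e^{\vartheta t})$ and $(0,0)$.
Multiplying the second coordinate by $y_0$ removes $y_0$ from \eqref{J}. Hence
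the first diagonal entry $s_t(\vartheta)^2$ of ${\rm I}_t^{-1}$ does not depend on
$y_0\ne0$. Applying Proposition~\ref{P1} with $\vartheta$ uniform near
$\vartheta_0$, we obtain for every filter and every loss $\ell$ as above
\[
\lim_{\eta\to0}\liminf_{\eps\to0}\sup_{|\vartheta-\vartheta_0|\le\eta}
\Ex_\vartheta\,\ell\left(\eps^{-1}(\bar m_t-Y_t)\right)\ge
\Ex\,\ell\left(s_t(\vartheta_0)\,\xi\right),\qquad\xi\sim{\cal N}(0,1).
\]
The risk of the EKF at each $\vartheta_0$ converges to the right side. The
cancellation of $y_0$ in a lower bound was anticipated in \cite{K25}.

Finally, consider the model
\[
\dd X_t=\vartheta Y_t\,\dd t+\eps\,\dd W_t,\qquad
\dd Y_t=\vartheta Y_t\,\dd t+\eps b\,\dd V_t,\qquad \vartheta Y_0\ne0 .
\]
In the variables $(Y,\vartheta)$ the level curves of $h$ are hyperbolas, and the
EKF is inconsistent in the sense of Theorem~\ref{T3}. In the variables
$(\vartheta Y,\vartheta)$ the same model is \eqref{obs} with $k=1$, and the EKF is
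asymptotically efficient from any starting point.

\section{Discussion}

For observable systems that can be written in coordinates satisfying
${\cal L}$, a preliminary estimator is unnecessary. The Riccati equation passes
through the successive learning stages by itself, and asymptotically no
information is lost. Theorem~\ref{T3} shows that accurate observations and
correct tuning cannot replace a good choice of coordinates.

The efficiency proved here concerns bounded losses. We do not claim convergence
of moments, which can fail because of initial values close to the nonregular
set. The exponent $18$ in Theorem~\ref{T3} is a product of the proof, and no
attempt was made to optimize it.

Theorem~\ref{T2} characterizes exactness at all times. Condition ${\cal L}$ is not
claimed to be necessary for efficiency at a fixed time. For $n\ge3$, the
behaviour at fixed times remains open when the curvature is indefinite, or when
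it first appears in a higher derivative $\phi_i$. An example is the modal form
$h=y_1+y_2$, $\dot y_i=\vartheta_iy_i$. Here
$\phi_1=\vartheta_1y_1+\vartheta_2y_2$ violates ${\cal L}$, so the EKF is not
asymptotically exact, but Theorem~\ref{T3} does not decide its consistency.

\begin{thebibliography}{99}

\bibitem{AH} Aidala, V.J. and Hammel, S.E. (1983) Utilization of modified polar
coordinates for bearings-only tracking. {\it IEEE Trans. Automat. Control}, 28,
283--294.

\bibitem{BB} Barrau, A. and Bonnabel, S. (2020) Extended Kalman filtering with
nonlinear equality constraints: a geometric approach. {\it IEEE Trans. Automat.
Control}, 65, 2325--2338.

\bibitem{DP} Denham, W.F. and Pines, S. (1966) Sequential estimation when
measurement function nonlinearity is comparable to measurement error. {\it AIAA
J.}, 4, 1071--1076.

\bibitem{DBGR} Deza, F., Busvelle, E., Gauthier, J.-P. and Rakotopara, D. (1992)
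High gain estimation for nonlinear systems. {\it Systems Control Lett.}, 18,
295--299.

\bibitem{GK} Gauthier, J.-P. and Kupka, I. (2001) {\it Deterministic Observation
Theory and Applications.} Cambridge University Press.

\bibitem{HK} Hermann, R. and Krener, A.J. (1977) Nonlinear controllability and
observability. {\it IEEE Trans. Automat. Control}, 22, 728--740.

\bibitem{IH} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical
Estimation: Asymptotic Theory.} Springer, New York.

\bibitem{KO} Kopp, R.E. and Orford, R.J. (1963) Linear regression applied to
system identification for adaptive control systems. {\it AIAA J.}, 1,
2300--2306.

\bibitem{Kr} Krener, A.J. (2003) The convergence of the extended Kalman filter.
In {\it Directions in Mathematical Systems Theory and Optimization}, Springer,
Berlin, 173--182.

\bibitem{Ku} Kurisaki, M. (2026) Finite-dimensional recursions for small-noise
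expansions in nonlinear filtering. arXiv:2609.18229.

\bibitem{K23} Kutoyants, Yu.A. (2023) Hidden ergodic Ornstein--Uhlenbeck process
and adaptive filter. arXiv:2304.08857.

\bibitem{K25} Kutoyants, Yu.A. (2025) Adaptive Kalman filter for systems with
unknown initial values. arXiv:2512.15810.

\bibitem{KZ} Kutoyants, Yu.A. and Zhou, L. (2021) On parameter estimation of the
hidden Gaussian process in perturbed SDE. {\it Electron. J. Stat.}, 15,
211--234.

\bibitem{Lj} Ljung, L. (1979) Asymptotic behavior of the extended Kalman filter
as a parameter estimator for linear systems. {\it IEEE Trans. Automat. Control},
24, 36--50.

\bibitem{Mo} Moreau, J.-J. (1965) Proximit\'e et dualit\'e dans un espace
hilbertien. {\it Bull. Soc. Math. France}, 93, 273--299.

\bibitem{P} Picard, J. (1991) Efficiency of the extended Kalman filter for
nonlinear systems with small noise. {\it SIAM J. Appl. Math.}, 51, 843--885.

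\bibitem{RGYU} Reif, K., G\"unther, S., Yaz, E. and Unbehauen, R. (2000)
Stochastic stability of the continuous-time extended Kalman filter. {\it IEE
Proc. Control Theory Appl.}, 147, 45--52.

\end{thebibliography}

\end{document}
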